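\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\phi{\varphi}
\def\P{\mathbb P}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{prop}{Proposition}

\begin{document}

\centerline{\bf A Short Proof of the Large Deviation Asymptotics}
\centerline{\bf for Two Exponentiality Tests Based on Ratios}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nikitin and Volkova introduced an integral and a Kolmogorov-type test of exponentiality based on the ratios of observations. Their efficiency calculations rest on large deviation theorems whose proofs use implicit analytic operators in Banach spaces. We prove both theorems by one short argument from the classical Sanov theorem and two standard inequalities for the Kullback--Leibler information. The extremal problem is never solved, and the supremum in the Kolmogorov-type statistic is never discretized. The logarithmic limits are shown to exist and to be continuous at every positive level.
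\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be positive i.i.d.\ observations, and let $H_0$ be the hypothesis that their law is exponential with unknown scale. Under $H_0$ the ratio $X_1/X_2$ has the distribution function (df) $F(t)=t/(1+t)$, $t\ge0$. Nikitin and Volkova \cite{NV} compared $F$ with the $U$-empirical df
$$
H_n(t)=\frac1{n(n-1)}\sum_{i\ne j}{\bf 1}\{X_i/X_j<t\}
$$
by means of the statistics
$$
W_n=\int_0^\infty\big(F(t)-H_n(t)\big)\mu e^{-\mu t}dt,\qquad
D_n=\sup_{t\ge0}|F(t)-H_n(t)|,
$$
where $\mu>0$ is fixed. Both are scale-free, so under $H_0$ we take the law of the sample to be $P(dx)=e^{-x}dx$.

There are three theorems in \cite{NV}. The first is the asymptotic normality of $W_n$. The other two are the main ones: they give the large deviation asymptotics of $W_n$ and $D_n$, on which all the Bahadur efficiencies in that paper depend. They are deduced from general results of Nikitin and Ponikarov \cite{NP} and Nikitin \cite{N10}.

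Large deviation principles for $U$-statistics \cite{EL}, \cite{SW} express the rate as the value of an extremal problem for the Kullback--Leibler information. The difficulty is to show that this value is continuous in the level and to find its behavior near zero. In \cite{NP}, \cite{N10} this is done by solving the nonlinear Euler--Lagrange equation with the theorem on implicit analytic operators. For a supremum of $U$-statistics, \cite{N10} also needs majorant series uniform in $t$, a partition of the parameter set, and a separate exponential inequality for those $t$ at which the variance is small. See \cite{MO} for an extension to a multidimensional parameter. Lam \cite{Lam} expands a closely related extremal problem for a single kernel, again by constructing the optimizer, this time through a contraction mapping.

Our aim is to prove the theorems of \cite{NV} without finding the optimizer. By Pinsker's inequality, the nonlinear part of each functional is at most twice the information, for all $t$ at once. This gives the behavior of the rate near zero in a few lines. Continuity at all levels follows from one explicit perturbation for each statistic.

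Several ingredients are well known. The passage from Sanov's theorem to a limit, given continuity of the extremal value, is classical, see Groeneboom, Oosterhoff and Ruymgaart \cite{GOR}; Arcones \cite{Arc} uses a similar reduction for a Kolmogorov-type statistic. For a linear functional, the estimates in Step 3 below are the usual ones, cf.\ \cite[Theorem 3.1]{Lam} and \cite[Theorem 8.4]{KSW}. The proof of asymptotic normality is Hoeffding's projection argument \cite{Hoe}. Our theorems are numbered as in \cite{NV}.

\section{Integral statistic $W_n$}

\subsection{Limiting distribution of $W_n$}

By a law we mean a probability measure on $(0,\infty)$. For a bounded symmetric kernel $k$ and a finite signed measure $Q$ put $k[Q]=\iint k\,dQ\,dQ$. The difference $F(t)-H_n(t)$ and the statistic $W_n$ are $U$-statistics with the respective kernels
\begin{align*}
\Xi_t(x,y)&=F(t)-\tfrac12{\bf 1}\{x/y<t\}-\tfrac12{\bf 1}\{y/x<t\},\\
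\Phi(x,y)&=\int_0^\infty\Xi_t(x,y)\mu e^{-\mu t}dt=c-\tfrac12e^{-\mu x/y}-\tfrac12e^{-\mu y/x},
\end{align*}
where $c=\int_0^\infty F(t)\mu e^{-\mu t}dt$. These kernels are bounded by 1 in absolute value, and $\Xi_t[P]=\Phi[P]=0$. The projection of $\Phi$ and its variance are
$$
\phi_\mu(x)=\int\Phi(x,y)P(dy),\qquad \Delta_W^2(\mu)=\int\phi_\mu^2\,dP.
$$
The next lemma, taken with $Q=P$, shows that $\Delta_W^2(\mu)>0$ for every $\mu>0$.

\begin{lem}\label{nondeg}
If a law $Q$ has a density and a finite mean, then the function $u(x)=\int\Phi(x,y)Q(dy)$ is not $Q$-a.s.\ constant.
\end{lem}

\begin{proof}
Let $Y$ have the law $Q$. As $x\to\infty$,
$$
x\big(2u(x)-2c+1\big)=E\big[x(1-e^{-\mu Y/x})-xe^{-\mu x/Y}\big]\longrightarrow\mu EY\in(0,\infty),
$$
since the two terms are dominated by $\mu Y$ and $Y/\mu$. So $u$ is not constant. It is holomorphic for ${\rm Re}\,x>0$, where both exponentials are bounded by 1. Hence its level sets are at most countable and have $Q$-measure zero.
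\end{proof}

\begin{theorem}
Under $H_0$ we have $\sqrt n\,W_n\stackrel{d}{\longrightarrow}{\cal N}(0,4\Delta_W^2(\mu))$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The kernel $r(x,y)=\Phi(x,y)-\phi_\mu(x)-\phi_\mu(y)$ is bounded and has $P$-mean zero in each argument. So the variables $r(X_i,X_j)$, $i<j$, are centered and uncorrelated, and their average $W_n-\frac2n\sum_i\phi_\mu(X_i)$ has second moment $O(n^{-2})$. Now apply the central limit theorem to $\sum_i\phi_\mu(X_i)$.
\end{proof}

\subsection{Some facts from large deviation theory}

Give the space of laws the weak topology, and let $L_n$ be the empirical measure of a sample from $P$. Put $K(Q)=\int\ln(dQ/dP)\,dQ$ if $Q\ll P$, and $K(Q)=\infty$ otherwise. We use three textbook facts, see \cite[Section 6.2]{DZ}.

\begin{enumerate}
\item[i)] {\it Sanov's theorem.} The function $K$ is lower semicontinuous and the sets $\{K\le b\}$, $b<\infty$, are compact. For open $G$ and closed $C$,
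\begin{align*}
\liminf_{n\to\infty}n^{-1}\ln\P(L_n\in G)&\ge-\inf_GK,\\
\limsup_{n\to\infty}n^{-1}\ln\P(L_n\in C)&\le-\inf_CK.
\end{align*}
\item[ii)] {\it Pinsker's inequality.} If $Q\ll P$, then $\big(\int|dQ/dP-1|\,dP\big)^2\le2K(Q)$.
\item[iii)] {\it The entropy inequality.} If $g$ is measurable and bounded below, then $\int g\,dQ\le K(Q)+\ln\int e^g\,dP$.
\end{enumerate}

Taking $g(x)=(x+|\ln x|)/2$ in iii), we see that
\begin{equation}\label{mom}
K(Q)<\infty\quad\Longrightarrow\quad\int(x+|\ln x|)\,Q(dx)<\infty.
\end{equation}

Consider a family $\cal K$ of symmetric Borel kernels $k$ with $|k|\le1$ and $k[P]=0$. Let $\psi_k(x)=\int k(x,y)P(dy)$, and assume that $\sigma^2=\max_{k\in\cal K}\int\psi_k^2\,dP$ exists and is positive. With the convention $\inf\emptyset=\infty$, define
$$
T(Q)=\sup_{k\in\cal K}k[Q],\qquad f_T(a)=\inf\{K(Q):T(Q)\ge a\}.
$$
The function $f_T$ is nondecreasing. It is infinite for large $a$, so its continuity will mean continuity as a map into $[0,\infty]$.

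\begin{prop}
Let the statistics $T_n$ satisfy $|T_n-T(L_n)|\le1/n$. Suppose that for every law $Q$ with $K(Q)<\infty$:
\begin{enumerate}
\item[\rm a)] $T$ is continuous at $Q$;
\item[\rm b)] if $T(Q)>0$, there are laws $Q_j$ with $T(Q_j)>T(Q)$ and $K(Q_j)\to K(Q)$.
\end{enumerate}
Then $f_T$ is continuous on $(0,\infty)$,
$$
\lim_{n\to\infty}n^{-1}\ln\P(T_n>a)=-f_T(a)\quad\mbox{for all }a>0,
$$
and $f_T(a)=a^2/(8\sigma^2)+O(a^3)$ as $a\to0$.
\end{prop}

\begin{proof}
Write $f=f_T$ and let $a>0$.

{\it Step 1: continuity.} If $T(Q)\ge a$ and $K(Q)<\infty$, then b) gives $f(a+)\le K(Q_j)\to K(Q)$. Hence $f(a+)=f(a)$. If $f(a-)<\infty$, take laws $R_j$ with $T(R_j)\ge a-1/j$ and $K(R_j)\le f(a-)+1/j$. By i) they have a limit point $R$ with $K(R)\le f(a-)$, and $T(R)\ge a$ by a). Hence $f(a-)=f(a)$, which also holds when $f(a-)=\infty$.

{\it Step 2: the limit.} Let $0<\eta<a$. Let $G$ be the interior of $\{T>a+\eta\}$ and $C$ the closure of $\{T\ge a-\eta\}$. For $n>1/\eta$,
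$$
\P(L_n\in G)\le\P(T_n>a)\le\P(L_n\in C).
$$
By a), $\inf_GK\le f(a+2\eta)$ and $\inf_CK\ge f(a-\eta)$. Apply i), let $\eta\to0$, and use Step 1.

{\it Step 3: small $a$.} If $k\in\cal K$ and $K(Q)<\infty$, then by ii)
\begin{equation}\label{key}
k[Q]=2\int\psi_k\,dQ+k[Q-P]\le2\int\psi_k\,dQ+2K(Q).
\end{equation}
Note that $|\psi_k|\le1$ and $\int\psi_k\,dP=0$, and that for $|z|\le1$
$$
e^z\le1+z+z^2/2+|z|^3,\qquad(1+z)\ln(1+z)\le z+z^2/2+|z|^3.
$$
For $0<\lambda\le1$, the first of these bounds and iii) give
$\lambda\int\psi_k\,dQ\le K(Q)+\lambda^2\sigma^2/2+\lambda^3$. Insert this in \eqref{key} and take the supremum over $k$:
$$
\lambda T(Q)/2\le(1+\lambda)K(Q)+\lambda^2\sigma^2/2+\lambda^3.
$$
With $\lambda=a/(2\sigma^2)$ we obtain
$$
f(a)\ge\frac{a^2/(8\sigma^2)-\lambda^3}{1+\lambda}=\frac{a^2}{8\sigma^2}+O(a^3).
$$

Conversely, choose $k$ with $\int\psi_k^2\,dP=\sigma^2$ and put $dQ=(1+\theta\psi_k)dP$, where $0<\theta<1$. The identity in \eqref{key} and the second bound give
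$$
T(Q)\ge2\theta\sigma^2-\theta^2,\qquad K(Q)\le\theta^2\sigma^2/2+\theta^3.
$$
For $\theta=\sigma^2-\sqrt{\sigma^4-a}=a/(2\sigma^2)+O(a^2)$ we have $T(Q)\ge a$. Therefore $f(a)\le a^2/(8\sigma^2)+O(a^3)$.
\end{proof}

\subsection{Large deviations of $W_n$}\label{ldw}

Put $H_Q(t)=(Q\times Q)\{(x,y):x/y<t\}$. For the families $\{\Phi\}$ and $\{\pm\Xi_t:t\ge0\}$ the functional $T$ becomes, respectively,
$$
W(Q)=\int_0^\infty\big(F(t)-H_Q(t)\big)\mu e^{-\mu t}dt,\qquad
D(Q)=\sup_{t\ge0}|F(t)-H_Q(t)|.
$$
Since $H_{L_n}(t)=(1-\frac1n)H_n(t)+\frac1n{\bf 1}\{t>1\}$, both $|W_n-W(L_n)|$ and $|D_n-D(L_n)|$ are at most $1/n$.

Condition a) also holds for both functionals. Indeed, if $Q_j\to Q$, then $Q_j\times Q_j\to Q\times Q$, so the laws of the ratio converge weakly. If $Q$ has a density, the limiting df $H_Q$ is continuous, and therefore $H_{Q_j}\to H_Q$ uniformly. It remains to check b).

\begin{theorem}
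Under $H_0$, for every $\mu>0$ and every $a>0$,
$$
\lim_{n\to\infty}n^{-1}\ln\P(W_n>a)=-f_W(a).
$$
The function $f_W:(0,\infty)\to[0,\infty]$ is continuous, and
$$
f_W(a)=\frac{a^2}{8\Delta_W^2(\mu)}+O(a^3)\quad\mbox{as }a\to0.
$$
\end{theorem}

\begin{proof}
Let $K(Q)<\infty$ and $g=u-W(Q)$, with $u$ from Lemma \ref{nondeg}. Then $|g|\le2$ and $\int g\,dQ=0$, while $\int g^2dQ>0$ by \eqref{mom} and Lemma \ref{nondeg}. For small $\varepsilon>0$ the law $dQ_\varepsilon=(1+\varepsilon g)dQ$ satisfies
$$
W(Q_\varepsilon)=W(Q)+2\varepsilon\int g^2dQ+O(\varepsilon^2)>W(Q).
$$
As $\varepsilon\to0$, dominated convergence gives
$$
K(Q_\varepsilon)=\int(1+\varepsilon g)\Big(\ln\frac{dQ}{dP}+\ln(1+\varepsilon g)\Big)dQ\longrightarrow K(Q).
$$
Thus b) holds, and the Proposition applies with $\sigma^2=\Delta_W^2(\mu)$.
\end{proof}

\section{Kolmogorov-type statistic $D_n$}

We have $\Xi_0=0$, and for $t>0$ the projection of $\Xi_t$ is
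$$
\xi(x;t)=F(t)-\tfrac12+\tfrac12\big(e^{-xt}-e^{-x/t}\big).
$$
Since $\int e^{-sx}P(dx)=1/(1+s)$, its variance equals
\begin{align*}
\delta^2(t)&=\frac14\left[\frac1{1+2t}+\frac t{t+2}-\frac{2t}{t^2+t+1}-\Big(\frac{1-t}{1+t}\Big)^2\right]\\
&=\frac{t(t-1)^2(t^2+3t+1)}{4(t+1)^2(t+2)(2t+1)(t^2+t+1)}.
\end{align*}
This function tends to zero at $0$ and at $\infty$, so it attains a positive maximum $\delta^2$. Numerically, $\delta^2\approx0.009544$ and $1/(8\delta^2)\approx13.097$. (The value $13.103$ in \cite{NV} corresponds to $\delta^2$ rounded to $0.00954$.)

\begin{theorem}
Under $H_0$, for every $a>0$,
$$
\lim_{n\to\infty}n^{-1}\ln\P(D_n>a)=-f_D(a).
$$
The function $f_D:(0,\infty)\to[0,\infty]$ is continuous, and
$$
f_D(a)=\frac{a^2}{8\delta^2}+O(a^3)\quad\mbox{as }a\to0.
$$
\end{theorem}

To increase $D$ we raise the observations to a power close to 1, as one does to obtain the Weibull alternative from the exponential law. The power is cut off at large values to keep the information finite.

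\begin{proof}
By Section \ref{ldw} we need only verify b). Let $K(Q)<\infty$ and $D(Q)>0$, and let $X,Y$ be independent with the law $Q$. The function $F-H_Q$ is continuous and vanishes at $0$, at $\infty$ and, by symmetry, at $1$. Hence $D(Q)=|F(t)-H_Q(t)|$ for some $t\in(0,\infty)$, $t\ne1$.

For $0<|\varepsilon|<1/2$ let $Q_\varepsilon$ be the law of $m_\varepsilon(X)$, where
$$
m_\varepsilon(x)=x\,\big(\min(x,1/|\varepsilon|)\big)^{\varepsilon}.
$$
By \eqref{mom}, $EX<\infty$, so $\P(X>1/|\varepsilon|)=o(\varepsilon)$ as $\varepsilon\to0$. Thus $m_\varepsilon(X)/m_\varepsilon(Y)=(X/Y)^{1+\varepsilon}$ outside an event of probability $o(\varepsilon)$. It follows that $H_{Q_\varepsilon}(t^{1+\varepsilon})=H_Q(t)+o(\varepsilon)$, and
$$
F(t^{1+\varepsilon})-H_{Q_\varepsilon}(t^{1+\varepsilon})
=F(t)-H_Q(t)+\varepsilon\,\frac{t\ln t}{(1+t)^2}+o(\varepsilon).
$$
The coefficient of $\varepsilon$ is not zero. Hence $D(Q_\varepsilon)>D(Q)$ for all small $\varepsilon$ of a suitable sign.

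If $q$ is the Lebesgue density of $Q$, then $K(Q)=E[\ln q(X)+X]$. The map $m_\varepsilon$ is an increasing, piecewise smooth bijection of $(0,\infty)$, so the density of $Q_\varepsilon$ at $m_\varepsilon(x)$ is $q(x)/m_\varepsilon'(x)$. Therefore
$$
K(Q_\varepsilon)-K(Q)=E\big[m_\varepsilon(X)-X-\ln m_\varepsilon'(X)\big].
$$
Here $m_\varepsilon(x)\to x$ as $\varepsilon\to0$, and $m_\varepsilon(x)\le1+2x$ because $|\varepsilon|^{-|\varepsilon|}<2$. Also $|\ln m_\varepsilon'(x)|\le|\ln(1+\varepsilon)|+|\varepsilon\ln x|$ for $x\ne1/|\varepsilon|$. By \eqref{mom} and dominated convergence, $K(Q_\varepsilon)\to K(Q)$. Thus b) holds, and the Proposition applies with $\sigma^2=\delta^2$.
\end{proof}

\section{Conclusion}

All three theorems of \cite{NV} have been proved without quoting any result on $U$-statistics. The rate functions are finite and continuous near zero and have the leading terms stated there, which is what the calculation of local Bahadur slopes requires. The proof also gives their continuity at all positive levels, and it establishes the non-degeneracy of $\Phi$ for every $\mu$ without numerical integration.

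The analytic method of \cite{NP}, \cite{N10} treats general bounded kernels and, for a single kernel, expands the rate in a convergent power series. We do not recover that series, which is neither stated nor used in \cite{NV}. Step 3 applies to any family $\cal K$ as above, while our verification of condition b) uses the form of the two statistics.

\end{document}
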